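# On Norm Convergence of Dynamic Mode Decomposition for Polynomial Control-affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Abudia, Rosenfeld, and Kamalapurkar for finite-rank representations of control Liouville operators. The dynamics are polynomial, and the operator acts between real Bargmann-Fock spaces whose domain parameter exceeds every range parameter. One estimate shows that the images of the normalized monomials have summable norms. For projections built from sequences with dense spans, norm convergence then follows from dominated convergence of a series. For trajectory data, the same proof needs only the control occupation kernels to have dense span. This removes the density assumption on the kernel differences, which no data set satisfies.

## I. Introduction

In dynamic mode decomposition (DMD), recorded trajectories are used to replace an operator associated with a nonlinear system by one of finite rank. For bounded Koopman operators, convergence of such approximations in the strong operator topology is studied in [2]. Convergence in norm is more demanding, since it forces the limit to be compact.

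In [3], norm convergence is obtained for scaled Liouville operators on the Bargmann-Fock space. In [4], unscaled Liouville operators with polynomial symbols are shown to be compact from one Bargmann-Fock space into a larger one. That result is applied in [5] to a representation built from occupation kernels and kernel differences. In [1], Abudia, Rosenfeld, and Kamalapurkar extend the construction to control-affine systems, using the control Liouville operators of [6]. Their main result, [1, Theorem 1], is norm convergence of the resulting finite-rank operators.

The existing proof has two parts. The first is compactness, which [1] imports from [6, Propositions 7–9]. The method, developed for uncontrolled systems in [4, Section 3], introduces an intermediate space. It shows that differentiation into that space is compact and that multiplication by a polynomial out of it is bounded. The second part, [1, Proposition 5], approximates the compact operator by auxiliary finite-rank operators, applies a lemma from [3] to each of them, and combines four error terms in two successive limits.

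The contribution of this paper is to replace both parts by the single fact that
$$\sum_\alpha\|A_{f,g}e_\alpha\|<\infty,$$
where the $e_\alpha$ are the normalized monomials. The approximation error is then bounded by one numerical series. The proof uses no intermediate space, no auxiliary approximating sequence, and no theorem about compact operators.

The tools are familiar. Geometric decay is played against polynomial growth of monomial weights in [4, Lemma 3.2], for multiplication operators. Here that comparison is applied once, to the whole operator. Passing to the limit in a summable rank-one expansion is a standard device for trace-class operators (see [7] for background). The identity relating control occupation kernels to kernel differences is due to [6] and is rederived below.

## II. Preliminaries

For a multi-index $\alpha\in\mathbb N_0^n$, write $|\alpha|=\sum_j\alpha_j$, $\alpha!=\prod_j\alpha_j!$, and $x^\alpha=\prod_jx_j^{\alpha_j}$. The Euclidean norm is denoted by $\|\cdot\|_2$.

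**Definition 1.** For $s>0$, the *real Bargmann-Fock space* $F^2_s(\mathbb R^n)$ is the Hilbert space of real power series $h(x)=\sum_\alpha h_\alpha x^\alpha$ with
$$\|h\|_s^2:=\sum_\alpha h_\alpha^2\,s^{|\alpha|}\alpha!<\infty .$$

Its reproducing kernel is $\exp(x^\top y/s)$, and the Cauchy-Schwarz inequality gives
$$\sum_\alpha|h_\alpha x^\alpha|\le\|h\|_s\exp\big(\|x\|_2^2/(2s)\big).\tag{1}$$
Thus the power series converges absolutely everywhere and may be differentiated term by term. Inequality (1) also shows that convergence in norm implies pointwise convergence.

Fix positive parameters $\rho_d,\rho_1,\dots,\rho_{m+1}$, and set
$$\tilde H_d=F^2_{\rho_d}(\mathbb R^n),\qquad H=F^2_{\rho_1}(\mathbb R^n)\oplus\dots\oplus F^2_{\rho_{m+1}}(\mathbb R^n).$$
Elements of $H$ are viewed as functions with values in the row vectors $\mathbb R^{1\times(m+1)}$. The space $\tilde H_d$ has the kernel $K_d(x,y)=\exp(x^\top y/\rho_d)$ and the orthonormal basis
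$$e_\alpha(x)=\frac{x^\alpha}{\sqrt{\rho_d^{|\alpha|}\alpha!}},\qquad\alpha\in\mathbb N_0^n .$$

**Definition 2** ([6]). For $f:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^{n\times m}$, the *control Liouville operator* $A=A_{f,g}$ is given by
$$(Ah)(x)=\nabla h(x)\begin{pmatrix}f(x)&g(x)\end{pmatrix},$$
on the domain $\{h\in\tilde H_d: Ah\in H\}$.

## III. Problem Statement

Given sequences $\{d_i\}_{i=1}^\infty\subset\tilde H_d$ and $\{\beta_i\}_{i=1}^\infty\subset H$, let $P_{d^M}$ and $P_{\beta^M}$ be the orthogonal projections onto the spans of their first $M$ terms. The problem is to show that $P_{\beta^M}AP_{d^M}\to A$ in operator norm.

The sequences used in [1] come from the system
$$\dot x=F(x,u)=f(x)+g(x)u.\tag{2}$$
Let $\gamma_i:[0,T_i]\to\mathbb R^n$ be absolutely continuous solutions of (2) under bounded measurable controls $u_i$. The *kernel differences* $d_i$ and the *control occupation kernels* $\beta_i$ are defined by
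$$
\begin{aligned}
d_i&=K_d(\cdot,\gamma_i(T_i))-K_d(\cdot,\gamma_i(0)),\\
\langle v,\beta_i\rangle_H&=\int_0^{T_i}v(\gamma_i(t))\begin{pmatrix}1\\u_i(t)\end{pmatrix}dt\qquad\text{for all }v\in H.
\end{aligned}\tag{3}
$$
By (1), the integral is a bounded functional of $v$, so $\beta_i$ exists and is unique.

**Remark 1.** In [1, Theorem 1], both sequences are assumed to have dense span. Kernel differences never do, because each is orthogonal to the constant function $1$. The theorem is therefore proved below in two forms: for arbitrary sequences with dense spans, and for the sequences (3) with no density assumption on the $d_i$. Each form contains the statement in [1], and neither is vacuous (see Proposition 1 for the second).

## IV. Convergence of the Finite-rank Representation

The following lemma contains the only estimate that is needed.

**Lemma 1.** *Let $f$ and $g$ have polynomial entries, and let $r:=\max_k\rho_k<\rho_d$. Then $\sum_\alpha\|Ae_\alpha\|_H<\infty$, the domain of $A$ is all of $\tilde H_d$, and*
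$$Ah=\sum_\alpha\langle h,e_\alpha\rangle_{\tilde H_d}\,Ae_\alpha\qquad\text{for all }h\in\tilde H_d.\tag{4}$$

*Proof.* Write the $j$th row of $\begin{pmatrix}f&g\end{pmatrix}$ as $\sum_{|\nu|\le D}c_{j\nu}x^\nu$, with $D\ge1$ and row vectors $c_{j\nu}$. Let $1_j$ be the $j$th unit multi-index. Then
$$Ax^\alpha=\sum_{j:\,\alpha_j\ge1}\ \sum_{|\nu|\le D}\alpha_j\,c_{j\nu}\,x^{\alpha+\nu-1_j}.$$
By Definition 1, $\|c\,x^\mu\|_H\le\|c\|_2\sqrt{r^{|\mu|}\mu!}$ for every row vector $c$ and multi-index $\mu$. Also, $(\alpha+\nu-1_j)!\le(\alpha+\nu)!\le\alpha!\,(|\alpha|+D)^D$. Hence, with $C=\sum_{j,\nu}\|c_{j\nu}\|_2\,r^{(|\nu|-1)/2}$,
$$\|Ae_\alpha\|_H\le C\,|\alpha|\,(|\alpha|+D)^{D/2}\,(r/\rho_d)^{|\alpha|/2}.$$
These bounds are summable, since $r/\rho_d<1$ and at most $(\ell+1)^n$ multi-indices have $|\alpha|=\ell$.

The series in (4) therefore converges absolutely in $H$, and so also pointwise. Termwise differentiation of the power series $h=\sum_\alpha\langle h,e_\alpha\rangle_{\tilde H_d}e_\alpha$ shows that its pointwise sum is $Ah$. ∎

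The main result now follows by inserting the projections into (4).

**Theorem 1.** *Let $f$ and $g$ have polynomial entries, let $0<\rho_k<\rho_d$ for $k=1,\dots,m+1$, and let $\{\beta_i\}_{i=1}^\infty$ have dense span in $H$. Suppose that either*

*(a) $\{d_i\}_{i=1}^\infty$ has dense span in $\tilde H_d$, or*

*(b) $d_i$ and $\beta_i$ are obtained from trajectories of (2) as in (3).*

*Then, in the norm of operators from $\tilde H_d$ to $H$,*
$$\lim_{M\to\infty}\big\|A_{f,g}-P_{\beta^M}A_{f,g}P_{d^M}\big\|=0 .$$

*Proof.* Let $P$ and $Q$ be any orthogonal projections on $\tilde H_d$ and $H$, respectively. Since $A-QAP=(I-Q)A+QA(I-P)$ and $I-P$ is self-adjoint, (4) gives
$$(A-QAP)h=\sum_\alpha\Big(\langle h,e_\alpha\rangle_{\tilde H_d}(I-Q)Ae_\alpha+\langle h,(I-P)e_\alpha\rangle_{\tilde H_d}QAe_\alpha\Big).\tag{5}$$
Consequently,
$$\|A-QAP\|\le\sum_\alpha\Big(\|(I-Q)Ae_\alpha\|_H+\|(I-P)e_\alpha\|_{\tilde H_d}\|Ae_\alpha\|_H\Big).\tag{6}$$
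The term with index $\alpha$ is at most $2\|Ae_\alpha\|_H$, which is summable by Lemma 1. By dominated convergence, the right side of (6) tends to zero along any sequence of pairs $(P,Q)$ for which each term tends to zero.

In case (a), take $P=P_{d^M}$ and $Q=P_{\beta^M}$. Each term tends to zero because the spans are dense.

In case (b), the chain rule gives the identity of [6, Proposition 3],
$$\langle Ah,\beta_i\rangle_H=\int_0^{T_i}\frac{d}{dt}h(\gamma_i(t))\,dt=\langle h,d_i\rangle_{\tilde H_d}.$$
Thus $h\perp d_1,\dots,d_M$ implies $Ah\perp\beta_1,\dots,\beta_M$, which means that $P_{\beta^M}AP_{d^M}=P_{\beta^M}A$. Take $P=I$ and $Q=P_{\beta^M}$ in (6). Again each term tends to zero. ∎

**Remark 2.** The statement in [1] includes a parameter $\varrho_d$ with $\rho_k<\varrho_d<\rho_d$ for all $k$, which specifies the intermediate space. Such a parameter exists exactly when $\max_k\rho_k<\rho_d$, so the same spaces are covered here.

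**Remark 3.** Equation (5) expresses the error as a sum of rank-one operators, and the right side of (6) bounds the sum of their norms. Hence (6) also bounds the trace (nuclear) norm of the error, and Theorem 1 holds in that stronger norm. Compactness of $A$ is a by-product of the proof.

## V. Consequences for the SCLDMD Algorithm

The results of this section are not used in the proof of Theorem 1. The first, a countable version of [1, Proposition 3], shows that the hypotheses of case (b) can be met.

**Proposition 1.** *If $f$ and $g$ have polynomial entries, then (2) has a sequence of trajectories whose control occupation kernels have dense span in $H$.*

*Proof.* Take every initial state $x_0\in\mathbb Q^n$, every constant control $b$ that is zero or a standard basis vector of $\mathbb R^m$, and every duration $1/\ell$, $\ell\in\mathbb N$, for which the solution $\gamma$ exists on $[0,1/\ell]$. This family is countable, and by local existence it includes all large $\ell$ for each pair $(x_0,b)$. If $v\in H$ is orthogonal to all of its control occupation kernels, then
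$$v(x_0)\begin{pmatrix}1\\b\end{pmatrix}=\lim_{\ell\to\infty}\ell\int_0^{1/\ell}v(\gamma(t))\begin{pmatrix}1\\b\end{pmatrix}dt=0 .$$
The vectors $\begin{pmatrix}1&b^\top\end{pmatrix}^\top$ span $\mathbb R^{m+1}$, so $v$ vanishes on $\mathbb Q^n$. By continuity, $v=0$. ∎

With $p_j(x)=x_j$, the SCLDMD algorithm of [1] uses the model $\dot x\approx\hat F_M(x,u)$, where
$$\big(\hat F_M(x,u)\big)_j=\big[P_{\beta^M}AP_{d^M}p_j\big](x)\begin{pmatrix}1\\u\end{pmatrix}.$$
Its convergence, [1, Corollary 1], now holds without density of the kernel differences.

**Corollary 1.** *Under the hypotheses of Theorem 1, in either case, $\hat F_M\to F$ uniformly on bounded subsets of $\mathbb R^n\times\mathbb R^m$.*

*Proof.* The function $Ap_j$ is the $j$th row of $\begin{pmatrix}f&g\end{pmatrix}$, and $P_{\beta^M}AP_{d^M}p_j\to Ap_j$ in $H$ by Theorem 1. Applying (1) to each component shows that this convergence is uniform for bounded $x$. Multiplication by $\begin{pmatrix}1&u^\top\end{pmatrix}^\top$ preserves uniformity for bounded $u$. ∎

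## VI. Conclusion

When the dynamics are polynomial and the domain parameter exceeds every range parameter, the control Liouville operator maps the normalized monomials to an absolutely summable family. This fact and dominated convergence prove the convergence theorem of [1], even in trace norm. For trajectory data, density is needed only for the span of the control occupation kernels, and suitable trajectories achieve it. As in [1], the trajectories and integrals are taken to be exact, and no rate in $M$ is claimed.

## References

[1] M. Abudia, J. A. Rosenfeld, and R. Kamalapurkar, "On dynamic mode decomposition of control-affine systems," arXiv:2503.10891, 2025.

[2] M. Korda and I. Mezić, "On convergence of extended dynamic mode decomposition to the Koopman operator," *J. Nonlinear Sci.*, vol. 28, no. 2, pp. 687–710, 2018.

[3] J. A. Rosenfeld, R. Kamalapurkar, L. F. Gruss, and T. T. Johnson, "Dynamic mode decomposition for continuous time systems with the Liouville operator," *J. Nonlinear Sci.*, vol. 32, no. 1, 2022. arXiv:1910.03977.

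[4] J. A. Rosenfeld and R. Kamalapurkar, "Singular dynamic mode decomposition," *SIAM J. Appl. Dyn. Syst.*, vol. 22, no. 3, pp. 2357–2381, 2023. Numbering follows arXiv:2106.02639.

[5] M. Abudia, J. A. Rosenfeld, and R. Kamalapurkar, "On convergent dynamic mode decomposition and its equivalence with occupation kernel regression," arXiv:2409.12285, 2024.

[6] J. A. Rosenfeld and R. Kamalapurkar, "Dynamic mode decomposition with control Liouville operators," *IEEE Trans. Autom. Control*, vol. 69, pp. 8571–8586, 2024. arXiv:2101.02620. Proposition numbers are as cited in [1].

[7] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. Providence, RI: American Mathematical Society, 2005.
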